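# On the Rate of Matrix Scaling and the Geometry of the Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn's iteration for a positive matrix is studied with fixed row sums and arbitrary column sums. The rows, weighted by their prescribed sums, form a metric measure space under Hilbert's projective metric. A constant $\beta$ is attached to this space by means of Lipschitz maps into the hyperbolic plane. The iteration is shown to contract from every start with ratio at most $\beta/(1+\beta)$, which never exceeds the ratio of Franklin and Lorenz. Conversely, no smaller ratio holds for all matrices whose row distances are at most twice as large. A semidefinite program gives $\beta$ within a logarithmic factor, and entrywise error bounds are derived. For rows labeled by $N$ independent indices, with bounded cross ratios in each index, the worst-case number of steps that halve the residual is of order $N$; the classical bound is exponential in $N$.

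## 1. INTRODUCTION

J. Franklin and J. Lorenz [9] used a theorem of G. Birkhoff [3] to prove that Sinkhorn's iteration [18] for a positive matrix $A$ converges with ratio $\kappa^2$. Here $\kappa=\tanh(\frac14\log\vartheta)$, and $\vartheta$ is the largest cross ratio of $A$. Their estimate can be read from the data and holds for all marginals. But $\log\vartheta$ is only the diameter of the set of rows in Hilbert's metric. The resulting number of steps is exponential in $1/\epsilon$ for transport matrices $\exp(-w_{ij}/\epsilon)$, and exponential in $N$ for Kronecker products of $N$ factors.

G. W. Soules [19] and P. A. Knight [11] studied the asymptotic ratio, which is the squared second singular value of the normalized limit. Global bounds are known in terms of that singular value, of the size of the scaling factors, or of the spectrum of a sufficiently balanced input [10, 12, 17]. S. Eckstein [7] adapted Hilbert's metric to unbounded costs. Bounds polynomial in $1/\epsilon$ were proved by Chizat, Delalande, and Vaškevičius [6] and by Chiarini, Conforti, Greco, and Tamanini [5]. They use semiconcavity of the cost and a continuous marginal, for example one satisfying Talagrand's inequality.

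We ask which property of the rows, in place of their diameter, governs the rate. Fix the row sums $p$, and let $\gamma(A,p)$ be the worst ratio of convergence over all column sums. Let $D(A)$ be the matrix of Hilbert distances between the rows. We define a geometric constant $\beta(D,p)$ and prove, for every distance matrix $D$ and every $p$, that

$$
1+\beta(\tfrac12D,p)\;\le\;\sup_{A:\,D(A)\le D}\ \frac1{1-\gamma(A,p)}\;\le\;1+\beta(D,p). \tag{1.1}
$$

Thus the geometry of the rows determines the worst rate up to a factor 2 in the distances. For transport matrices this is a factor 2 in $\epsilon$. The upper bound applies to each positive matrix. The lower bound concerns the class, and a particular matrix may converge faster.

In the next section we prove (1.1) as a statement about singular values, and we show how to estimate $\beta$. In Section 3 we prove that $\gamma(A,p)$ is exactly the global contraction ratio of the iteration, and we give error bounds for the entries. In the last section we treat multidimensional matrices, graphs, and finite transport problems with Lipschitz costs. Throughout, two marginals are prescribed, although each may have many indices.

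## 2. POSITIVE MATRICES AND THE HYPERBOLIC PLANE

We begin with two elementary lemmas. The first passes from Hilbert's metric to the hyperbolic plane and back.

NOTATION. All matrices to be scaled are positive and $m\times n$, with $m,n\ge2$. The row sums $p$ and column sums $q$ are positive probability vectors. Operations on vectors are componentwise. The mean and variance with weights $p$ are $E_p$ and $\operatorname{Var}_p$. We put $\operatorname{osc}g=\max g_j-\min g_j$, so that Hilbert's projective metric is

$$
d(x,x')=\operatorname{osc}\log(x/x').
$$

The distance between rows $i$ and $k$ of $A$ is $D(A)_{ik}$. It is unchanged by scaling, and $\log\vartheta=\max D(A)_{ik}$.

The hyperbolic plane $\mathbf H$ consists of the points $z=(\mu,\sigma)$ with $\sigma>0$. Its metric $\rho=\rho(z,z')$ is given by

$$
2\cosh\rho=\frac{(\mu-\mu')^2+\sigma^2+\sigma'^2}{\sigma\sigma'} . \tag{2.1}
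$$

**LEMMA 1.**

(a) *Let $x,x'$ be positive probability vectors, and let $g$ be a nonconstant real vector. Let $z$ consist of the mean and standard deviation of $g$ under $x$, and define $z'$ likewise under $x'$. Then*

$$
2\rho(z,z')\le d(x,x').
$$

(b) *For $z\in\mathbf H$ and real $y$ put*

$$
\psi_z(y)=\left(\frac{\sigma}{\sigma^2+(y-\mu)^2}\right)^2 .
$$

*Then $(2\sigma/\pi)\psi_z$ is a probability density with mean $\mu$ and variance $\sigma^2$, and*

$$
|\log\psi_z(y)-\log\psi_{z'}(y)|\le2\rho(z,z').
$$

*Proof.* Associate with $z$ the positive definite matrix

$$
M(z)=\begin{pmatrix}1&\mu\\ \mu&\mu^2+\sigma^2\end{pmatrix}.
$$

The matrix $M(z)^{-1}M(z')$ has determinant $(\sigma'/\sigma)^2$ and, by (2.1), trace $2(\sigma'/\sigma)\cosh\rho$. Its eigenvalues are therefore

$$
(\sigma'/\sigma)e^{-\rho}\quad\text{and}\quad(\sigma'/\sigma)e^{\rho}. \tag{2.2}
$$

These are the extreme values of the quotient $\xi^TM(z')\xi/\xi^TM(z)\xi$.

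In part (a) we have $\xi^TM(z)\xi=\sum_jx_j(\xi_1+\xi_2g_j)^2$, and similarly for $z'$. The quotient lies between $\min x_j'/x_j$ and $\max x_j'/x_j$. Hence the ratio $e^{2\rho}$ of the numbers (2.2) is at most $\exp d(x,x')$.

In part (b) take $\xi=(-y,1)^T$. Then $\xi^TM(z)\xi=\sigma^2+(y-\mu)^2$, and (2.2) gives the inequality. The moments follow from

$$
\int_{-\infty}^\infty\frac{dy}{(1+y^2)^2}=\int_{-\infty}^\infty\frac{y^2\,dy}{(1+y^2)^2}=\frac\pi2 . \qquad\blacksquare
$$

NOTE. Part (a) is a case of the classical fact that positive linear maps do not expand Hilbert's metric [3]. Heavy-tailed densities with a slowly varying scale, as in part (b), were used in differential privacy by Nissim, Raskhodnikova, and Smith [16].

Equation (2.1) can be written in the two forms

$$
(\mu-\mu')^2=4\sigma\sigma'\sinh^2\frac\rho2-(\sigma-\sigma')^2=\sigma^2\sinh^2\rho-(\sigma'-\sigma\cosh\rho)^2 .
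$$

They imply

$$
|\mu-\mu'|\le(\sigma+\sigma')\sinh\frac\rho2,\qquad|\mu-\mu'|\le\sigma\sinh\rho,\qquad\sigma'\le\sigma e^\rho . \tag{2.3}
$$

**LEMMA 2.** *If the points $z_i=(\mu_i,\sigma_i)$ satisfy $2\rho(z_i,z_k)\le L$ for all $i,k$, then for every probability vector $p$*

$$
\operatorname{Var}_p\mu\le\sinh^2(L/4)\,E_p\sigma^2 .
$$

*Proof.* By the first inequality in (2.3), the closed intervals with centers $\mu_i$ and radii $\sigma_i\sinh(L/4)$ meet in pairs. They therefore have a common point $a$. Now use $\operatorname{Var}_p\mu\le E_p(\mu-a)^2$. ∎

Let $D$ be a symmetric nonnegative $m\times m$ matrix with zero diagonal. We call the points $z_1,\dots,z_m\in\mathbf H$ *$D$-admissible* if $2\rho(z_i,z_k)\le D_{ik}$ for all $i,k$. Define

$$
\beta(D,p)=\sup\left\{\frac{\operatorname{Var}_p\mu}{E_p\sigma^2}:\ z_1,\dots,z_m\text{ are $D$-admissible}\right\}. \tag{2.4}
$$

Let $\mathcal E(A,p)$ be the set of matrices $B=XAY$ with row sums $p$, where $X,Y$ are positive diagonal matrices. If $B\in\mathcal E(A,p)$ has column sums $c$, define the averaging operators

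$$
(Kg)_i=\frac1{p_i}\sum_jb_{ij}g_j,\qquad(K^*f)_j=\frac1{c_j}\sum_ib_{ij}f_i .
$$

They are adjoint for the inner products with weights $c$ and $p$. Their common norm on vectors of mean zero is the second singular value $s(B)$ of the matrix $(b_{ij}/\sqrt{p_ic_j})$. Thus

$$
\operatorname{Var}_p(Kg)\le s(B)^2\operatorname{Var}_cg,\qquad\operatorname{Var}_c(K^*f)\le s(B)^2\operatorname{Var}_pf . \tag{2.5}
$$

We set

$$
\gamma(A,p)=\sup\{s(B)^2:\ B\in\mathcal E(A,p)\}.
$$

For a vector $g$, let $\mu=Kg$ and $\sigma^2=K(g^2)-\mu^2$ be its *row means* and *row variances*. Since $\operatorname{Var}_cg=\operatorname{Var}_p\mu+E_p\sigma^2$, we have

$$
1-s(B)^2=\min_g\frac{E_p\sigma^2}{\operatorname{Var}_cg},\qquad\frac{s(B)^2}{1-s(B)^2}=\max_g\frac{\operatorname{Var}_p\mu}{E_p\sigma^2}, \tag{2.6}
$$

where $g$ ranges over the nonconstant vectors.

**THEOREM 1.**

(a) *If $D(A)\le D$, then*

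$$
\gamma(A,p)\le\frac{\beta(D,p)}{1+\beta(D,p)} .
$$

*For $D=D(A)$ the right side is at most $\kappa^2$.*

(b) *For every $\beta_0<\beta(\frac12D,p)$ and all sufficiently large $n$, there is a positive $m\times n$ matrix $A$ with*

$$
|\log a_{ij}-\log a_{kj}|\le\tfrac12D_{ik}\quad\text{for all }i,k,j, \tag{2.7}
$$

*and hence $D(A)\le D$, whose scaling $B$ with row sums $p$ and equal column sums satisfies $s(B)^2/(1-s(B)^2)>\beta_0$.*

*In particular, (1.1) holds, the supremum being taken over matrices with any number of columns.*

*Proof. Upper bound.* Take $B\in\mathcal E(A,p)$ and a nonconstant $g$. The rows of $K$ are probability vectors with distance matrix $D(A)$. By Lemma 1(a), the row means and standard deviations of $g$ are $D$-admissible. So (2.6) gives $s(B)^2/(1-s(B)^2)\le\beta(D,p)$. By Lemma 2,

$$
\beta(D(A),p)\le\sinh^2(\tfrac14\log\vartheta)=\frac{\kappa^2}{1-\kappa^2}.
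$$

*Lower bound.* Choose points with $\rho(z_i,z_k)\le\frac14D_{ik}$ and $\operatorname{Var}_p\mu>\beta_0E_p\sigma^2$. Divide the real line into intervals $I_1,\dots,I_n$, each of mass $1/n$ under the positive density $\sum_ip_i(2\sigma_i/\pi)\psi_{z_i}$. Put

$$
a_{ij}=\int_{I_j}\psi_{z_i}(y)\,dy,\qquad b_{ij}=\frac{2p_i\sigma_i}{\pi}\,a_{ij}.
$$

Lemma 1(b) gives (2.7), and $B$ has row sums $p_i$ and column sums $1/n$.

Let $g_j$ be the point nearest to $0$ in the closure of $I_j$. The step function equal to $g_j$ on $I_j$ is at most $|y|$ in absolute value, and it tends to $y$ as $n\to\infty$. By dominated convergence, the row means and row variances of $g$ tend to $\mu_i$ and $\sigma_i^2$. The assertion now follows from (2.6). ∎

NOTE. Combining the overlap of nearby rows with a global inequality for the weights is a familiar method for Markov chains; see Lovász and Simonovits [15]. The constant (2.4) uses all distances at once, and this is what permits a converse with no hypothesis on $D$ or $p$.

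The maximization in (2.4) is not convex, but it has a convex relaxation. Let $\beta^+(D,p)$ be the supremum of $\frac12\sum_{i,k}p_ip_k|u_i-u_k|^2$ over vectors $u_i\in\mathbf R^m$ and numbers $v_i\ge0$ satisfying

$$
\sum_ip_iv_i=1,\qquad\frac{|u_i-u_k|^2+v_i+v_k}{2\cosh(D_{ik}/2)}\le\sqrt{v_iv_k}\quad\text{for all }i,k. \tag{2.8}
$$

The objective and the fraction in (2.8) are linear in $v$ and the Gram matrix of the $u_i$. Each inequality says that a $2\times2$ matrix with diagonal $v_i,v_k$ is positive semidefinite. So $\beta^+$ is the value of a semidefinite program with $O(m^2)$ variables and constraints.

**THEOREM 2.** $\ \beta(D,p)\le\beta^+(D,p)\le8(\log m)\,\beta(D,p)$.

*Proof.* The conditions (2.8) force all $v_i>0$. For scalars $u_i=\mu_i$ and $v_i=\sigma_i^2$, they express admissibility together with the normalization $E_p\sigma^2=1$. This proves the first inequality.

For the second we use Gaussian projection, as Louis, Raghavendra, and Vempala [14] do for vertex expansion. Take feasible $u,v$ with the $u_i$ not all equal. Let $\xi$ be a standard Gaussian vector, and put

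$$
f_i=\xi^Tu_i,\qquad W=\max_{u_i\ne u_k}\frac{(f_i-f_k)^2}{|u_i-u_k|^2}.
$$

Almost surely $W>0$, and the points $(f_i/\sqrt W,\sqrt{v_i})$ are $D$-admissible. Hence $\operatorname{Var}_pf\le\beta W$. The expectation of the left side is the objective of the program. The variable $W$ is the largest of fewer than $m^2/2$ squares of standard Gaussians, so Jensen's inequality gives

$$
\exp(\tfrac14EW)\le\tfrac12m^2\sqrt2\le m^2 .
$$

Thus $EW\le8\log m$. ∎

## 3. THE RATIO OF CONVERGENCE

### *Sinkhorn's Iteration*

By Sinkhorn's theorem [18], exactly one matrix $\hat B\in\mathcal E(A,p)$ has column sums $q$. Start with any $B_0\in\mathcal E(A,p)$. Given $B_t$ with column sums $c^{(t)}$, one step consists of two operations.

(1) Multiply column $j$ by $q_j/c_j^{(t)}$, and call the resulting row sums $r^{(t)}$.

(2) Multiply row $i$ by $p_i/r_i^{(t)}$, and call the resulting matrix $B_{t+1}$.

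We measure the residual and the error by

$$
\chi_t^2=\sum_j\frac{(q_j-c_j^{(t)})^2}{c_j^{(t)}},\qquad H(\hat B|B)=\sum_{i,j}\hat b_{ij}\log\frac{\hat b_{ij}}{b_{ij}} .
$$

The relative entropy $H$ of two probability vectors is defined in the same way.

Every member of $\mathcal E(A,p)$ has the form $B(g)$, where

$$
b_{ij}(g)=\hat b_{ij}\,\frac{e^{g_j}}{(\hat Ke^g)_i} \tag{3.1}
$$

and $\hat K$ belongs to $\hat B$. The vector $g$ is unique up to an additive constant. If $c(g)$ is the vector of column sums, differentiation gives

$$
\frac{\partial\log c(g)}{\partial g}=I-K^*K, \tag{3.2}
$$

where $K$ belongs to $B(g)$. One step replaces $g$ by $g-\log(c(g)/q)$.

### *Main Result*

All the iterates lie in $\mathcal E(A,p)$, so Theorem 1 applies to each of them.

**THEOREM 3.** *Let $\gamma=\gamma(A,p)$ and $\beta=\beta(D(A),p)$, so that $\gamma\le\beta/(1+\beta)\le\kappa^2$.*

(a) *For every $q$ and every start,*

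$$
\chi_{t+1}\le\gamma\chi_t .
$$

*This ratio is exact: for each $t\ge1$, the supremum of $\chi_t/\chi_0$ over all $q$ and all $B_0\neq\hat B$ equals $\gamma^t$.*

(b) *If $B\in\mathcal E(A,p)$ has column sums $c$, then*

$$
H(\hat B|B)\le\frac{H(q|c)}{1-\gamma}. \tag{3.3}
$$

*Consequently $H(\hat B|B_{t+1})\le\gamma H(\hat B|B_t)$, and for $t\ge1$*

$$
H(\hat B|B_t)\le\gamma^{t-1}\log\vartheta . \tag{3.4}
$$

NOTE. The transport identities used for (a) underlie the contraction estimates of Akyildiz, Del Moral, and Miguez [1]. The passage from a stability inequality such as (3.3) to geometric convergence is used in [2] and [5].

*Proof. The residual.* Write $c=c^{(t)}$, $r=r^{(t)}$, and $c'=c^{(t+1)}$. Let $K_t$ belong to $B_t$. The definition of a step gives

$$
r/p=K_t(q/c),\qquad q/c'=K_{t+1}^*(r/p). \tag{3.5}
$$

Both $B_t$ and $B_{t+1}$ have row sums $p$. So (2.5) yields

$$
\chi_{t+1}^2=\operatorname{Var}_{c'}(q/c')\le\gamma\operatorname{Var}_p(r/p)\le\gamma^2\operatorname{Var}_c(q/c)=\gamma^2\chi_t^2 .
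$$

*Exactness.* Any matrix in $\mathcal E(A,p)$ is the limit $\hat B$ for its own column sums $q$. Put $s=s(\hat B)<1$, and choose $g\ne0$ with $E_qg=0$ and $\hat K^*\hat Kg=s^2g$. Start from $B(\epsilon g)$. By (3.2), the derivative of one step at $0$ is $\hat K^*\hat K$. For fixed $t$ it follows that

$$
\log(c^{(t)}/q)=\epsilon(1-s^2)s^{2t}g+O(\epsilon^2).
$$

Hence $\chi_t/\chi_0\to s^{2t}$ as $\epsilon\to0$. Now take the supremum over $\hat B$.

*Stability.* Put $\lambda=1-\gamma$, and let $K$ belong to $B$. Write $\hat b_{ij}=b_{ij}v_j/(Kv)_i$ with $v>0$. For $0\le\tau\le1$ define

$$
w=1-\tau+\tau v^\lambda,\qquad h=\frac{v^\lambda-1}{w},\qquad G(\tau)=\lambda E_p\log K(w^{1/\lambda}).
$$

Then $\partial_\tau\log w=h$ and $\partial_\tau h=-h^2$. Multiply the columns of $B$ by $w^{1/\lambda}$ and restore the row sums $p$. Let $c^\tau$ be the column sums of this matrix, and let $\sigma^2$ be the row variances of $h$ in it. Differentiation gives

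$$
G'=E_{c^\tau}h,\qquad G''=\lambda^{-1}E_p\sigma^2-E_{c^\tau}h^2 .
$$

By (2.6),

$$
G''+(G')^2=\lambda^{-1}E_p\sigma^2-\operatorname{Var}_{c^\tau}h\ge0 .
$$

Thus $e^G$ is convex. Since $G(0)=0$, we obtain $e^{G(1)}\ge1+G'(0)=E_cv^\lambda$. By Jensen's inequality,

$$
\lambda E_p\log Kv\ \ge\ \log E_q\!\left(\frac cq\,v^\lambda\right)\ \ge\ \lambda E_q\log v-H(q|c).
$$

This is (3.3), because $H(\hat B|B)=E_q\log v-E_p\log Kv$.

*Convergence.* The marginals of $\hat B$ are $p$ and $q$, so

$$
H(\hat B|B_{t+1})=H(\hat B|B_t)-H(q|c^{(t)})-H(p|r^{(t)}). \tag{3.6}
$$

By (3.3) the right side is at most $\gamma H(\hat B|B_t)$.

Finally, the column factors of $B_1$ and $\hat B$ relative to $A$ have the forms $q/A^Tx$ and $q/A^T\hat x$. The vectors $A^Tx$ and $A^T\hat x$ are positive combinations of the rows, so their distance is at most $\log\vartheta$. Thus $B_1=B(g)$ with $\operatorname{osc}g\le\log\vartheta$. Now (3.1) gives $H(\hat B|B_1)\le\log\vartheta$, and (3.4) follows. ∎

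### *Error Bounds*

Franklin and Lorenz bound the logarithmic error of each entry by $(1-\kappa^2)^{-1}$ times the residuals in Hilbert's metric. We can replace $\kappa^2$ by $\gamma$ at the price of a logarithm. Let $p_*=\min p_i$.

**THEOREM 4.** *If $B\in\mathcal E(A,p)$ has column sums $c$, then for all $i,j$*

$$
\left|\log\frac{\hat b_{ij}}{b_{ij}}\right|\le\frac{3+\frac12\log(1/p_*)}{1-\gamma}\;d(c,q). \tag{3.7}
$$

*Proof.* Consider $\mathbf R^n$ modulo constants, with the norm $\operatorname{osc}$. By Sinkhorn's theorem, $g\mapsto\log c(g)$ is a bijection of this space. Its derivative is $I-Q$ with $Q=K^*K$, and this has the inverse $\sum_{t\ge0}Q^t$ because $s(B(g))<1$. So the bijection is a diffeomorphism.

Averaging operators do not increase $\operatorname{osc}$. We also have $(\operatorname{osc}f)^2\le2p_*^{-1}\operatorname{Var}_pf$ and $\operatorname{Var}_cu\le\frac14(\operatorname{osc}u)^2$. Together with (2.5), these facts give

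$$
\operatorname{osc}Q^{t+1}u\le\operatorname{osc}KQ^tu\le\min\{1,\,p_*^{-1/2}\gamma^t\}\operatorname{osc}u\qquad(t\ge0).
$$

The norm of $(I-Q)^{-1}$ is therefore at most

$$
2+\int_0^\infty\min\{1,\,p_*^{-1/2}e^{-(1-\gamma)t}\}\,dt=2+\frac{1+\frac12\log(1/p_*)}{1-\gamma}.
$$

This holds at every $g$, so it bounds the Lipschitz constant of the inverse map. If $B=B(g)$, then $\operatorname{osc}g$ is at most the right side of (3.7). By (3.1), the left side is at most $\operatorname{osc}g$. ∎

One can also bound the number of steps in advance. For $t\ge1$, (3.4), (3.6), and Pinsker's inequality give

$$
|r_i^{(t)}/p_i-1|\le\eta_t,\qquad\eta_t=p_*^{-1}\left(\tfrac12\gamma^{t-1}\log\vartheta\right)^{1/2}.
$$

When $\eta_t\le\frac12$, the second identity in (3.5) gives $d(c^{(t+1)},q)\le3\eta_t$. Hence, for $0<\delta<1$, every entry is correct within a factor $e^\delta$ after

$$
O\!\left((1+\beta)\log\frac{(1+\beta)(1+\log\vartheta)}{p_*\,\delta}\right)
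$$

steps. The implied constant is absolute, and neither $n$ nor $q$ appears.

## 4. MULTIDIMENSIONAL MATRICES AND OTHER APPLICATIONS

### *Rows with Many Indices*

Let $A=(a_{i_1\cdots i_N\,j})$ be a positive multidimensional matrix; the index $j$ may itself stand for several indices. We prescribe the $N$-dimensional marginal $p=(p_{i_1\cdots i_N})$ and the complementary marginal $q$. Let $\vartheta_\nu$ be the largest cross ratio of two rows that differ only in the index $i_\nu$.

We assume that, for all $f$,

$$
\operatorname{Var}_pf\le C\sum_{\nu=1}^NE_p\operatorname{Var}_\nu f, \tag{4.1}
$$

where $\operatorname{Var}_\nu$ is the conditional variance given all row indices except $i_\nu$. For a product distribution this holds with $C=1$, by the Efron–Stein inequality [8]. In general it says that the Markov chain which resamples one randomly chosen index has spectral gap at least $1/(CN)$.

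**THEOREM 5.** *Under (4.1),*

$$
\frac1{1-\gamma(A,p)}\le1+C\sum_{\nu=1}^N\sinh^2(\tfrac14\log\vartheta_\nu). \tag{4.2}
$$

*If $p$ is uniform on $\{0,1\}^N$ and $\vartheta_0>1$, the supremum of the left side over all positive $A$ with every $\vartheta_\nu\le\vartheta_0$ lies between*

$$
1+N\sinh^2(\tfrac18\log\vartheta_0)\quad\text{and}\quad1+N\sinh^2(\tfrac14\log\vartheta_0).
$$

*Proof.* Take $D(A)$-admissible points. Apply Lemma 2 on each line in direction $\nu$, with the conditional weights, and average over the lines. This gives

$$
E_p\operatorname{Var}_\nu\mu\le\sinh^2(\tfrac14\log\vartheta_\nu)\,E_p\sigma^2 .
$$

Now (4.1) and Theorem 1(a) prove (4.2).

For the lower bound, let $D$ be $\log\vartheta_0$ times the Hamming distance. Put

$$
\mu_i=2\sinh(\tfrac18\log\vartheta_0)\,(i_1+\dots+i_N),\qquad\sigma_i=1 .
$$

By (2.1), neighboring rows have $\rho=\frac14\log\vartheta_0$. The triangle inequality shows that the points are $\frac12D$-admissible. Since $\operatorname{Var}_p\mu=N\sinh^2(\frac18\log\vartheta_0)$, Theorem 1(b) completes the proof. ∎

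From the same numbers $\vartheta_\nu$, the estimate of Franklin and Lorenz gives $1+\sinh^2(\frac14\sum\log\vartheta_\nu)$. In (4.2) the sum stands outside the hyperbolic sine. For fixed $C$ and $\vartheta_\nu\le\vartheta_0$, Theorem 3 gives $H(\hat B|B_t)\le\delta$ after $O(N\log(2N/\delta))$ steps, whatever $q$ may be. By Theorem 3(a) and the lower bound, order $N$ steps can be needed to halve the residual.

### *Rows on a Graph*

Let the rows be the vertices of a connected graph, with path distance $\ell(i,k)$. Put $\nabla f(i)=\max|f_i-f_k|$, the maximum being taken over the neighbors $k$ of $i$. Bobkov, Houdré, and Tetali [4] introduced the constant

$$
\lambda_\infty=\min_{f\text{ nonconstant}}\frac{E_p(\nabla f)^2}{\operatorname{Var}_pf}.
$$

In this setting we can bound the rate of a particular matrix from both sides.

**THEOREM 6.** *If the cross ratios of neighboring rows are at most $\vartheta_0$, then*

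$$
\frac1{1-\gamma(A,p)}\le1+\frac{\vartheta_0}{4\lambda_\infty}.
$$

*The matrix $a_{ik}=\vartheta_0^{-\ell(i,k)/2}$ satisfies this hypothesis. If $p$ is uniform, all degrees are at most $R$, and $\vartheta_0\ge16R^2$, then for this matrix*

$$
\frac1{1-\gamma(A,p)}\ge\frac1{\lambda_\infty}.
$$

*Proof.* For $D(A)$-admissible points, (2.3) gives

$$
\nabla\mu\le\sigma\sinh(\tfrac12\log\vartheta_0)\le\tfrac12\sigma\sqrt{\vartheta_0}.
$$

Thus $\beta\le\vartheta_0/(4\lambda_\infty)$, and Theorem 1(a) applies.

The particular matrix satisfies the hypothesis because $|\ell(i,j)-\ell(k,j)|\le1$ for neighbors $i,k$. Under the further assumptions, its row sums lie between $1$ and $\sum_{l\ge0}4^{-l}=\frac43$. Scale its rows to have sums $1/m$. Each column sum is then at least $3/(4m)$, so $\operatorname{Var}_cf\ge\frac34\operatorname{Var}_pf$.

If $i=i_0,\dots,i_l=k$ is a shortest path, then $(f_i-f_k)^2\le l\sum_{a<l}\nabla f(i_a)^2$. At most $R^l$ paths of length $l$ have a given vertex in a given position. The row variances of $f$ therefore satisfy

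$$
E_p\sigma^2\le\frac1m\sum_{i,k}a_{ik}(f_i-f_k)^2\le\sum_{l\ge1}\frac{l^2}{4^l}\,E_p(\nabla f)^2=\frac{20}{27}E_p(\nabla f)^2 .
$$

By (2.6), $1-\gamma\le\frac43\cdot\frac{20}{27}\lambda_\infty\le\lambda_\infty$. ∎

For uniform $p$, the constant $\lambda_\infty$ lies between $2\lambda_2/R$ and $2\lambda_2$, where $\lambda_2$ is the least positive eigenvalue of the graph Laplacian. Fix $R$ and $\vartheta_0\ge16R^2$. Then these matrices have $\gamma$ bounded away from $1$ if and only if the graphs form a family of expanders.

We close with two examples.

**EXAMPLE 1.** Let $\alpha>0$, and consider the Kronecker power

$$
a_{xy}=\exp\Big(\alpha\sum_{\nu=1}^Nx_\nu y_\nu\Big),\qquad x,y\in\{-1,1\}^N .
$$

Here $\vartheta_\nu=e^{4\alpha}$ and $(1-\kappa^2)^{-1}=\cosh^2(N\alpha)$. Suppose that $p$ satisfies (4.1) and is invariant under $x\mapsto-x$. With $S=\sum x_\nu$, we have

$$
\frac1{E_p\operatorname{sech}^2(\alpha S)}\le\frac1{1-\gamma}\le1+CN\sinh^2\alpha . \tag{4.3}
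$$

The upper bound is (4.2). For the lower bound, give the two columns $y=\pm(1,\dots,1)$ the factor $1$, and let the other column factors tend to $0$. For $g(y)=y_1$, the row variances tend to $\operatorname{sech}^2(\alpha S)$ and $\operatorname{Var}_cg$ tends to $1$. Now use (2.6).

Table 1 compares the bounds for uniform $p$ and $e^{2\alpha}=3$.

TABLE 1. BOUNDS FOR $1/(1-\gamma)$, TO THREE DIGITS

| $N$ | Lower bound (4.3) | Upper bound (4.3) | Franklin–Lorenz |
|---|---|---|---|
| 1 | 1.33 | 1.33 | 1.33 |
| 2 | 1.47 | 1.67 | 2.78 |
| 10 | 2.47 | 4.33 | $1.48\times10^4$ |
| 100 | 6.96 | 34.3 | $1.29\times10^{47}$ |

For uniform $p$ the lower bound has order $\sqrt N$. We have not determined the true order for this particular matrix, which lies between $\sqrt N$ and $N$.

If instead $p$ gives exponentially small probability to $|S|\le\eta N$, for some fixed $\eta>0$, then the lower bound is exponential in $N$. So a polynomial estimate requires some hypothesis on $p$, such as (4.1).

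**EXAMPLE 2.** Let $x_1,\dots,x_m$ be distinct points of a Euclidean space, and let

$$
a_{ij}=\exp(-w_{ij}/\epsilon),\qquad|w_{ij}-w_{kj}|\le|x_i-x_k| .
$$

Then $D(A)\le D$, where $D_{ik}=2|x_i-x_k|/\epsilon$.

Suppose that a random index $I$ with distribution $p$ can be coupled to a random point $Z$ so that $|Z-x_I|\le\delta$. Suppose also that $Z$ satisfies the Poincaré inequality

$$
\operatorname{Var}f(Z)\le C\,E|\nabla f(Z)|^2
$$

for locally Lipschitz $f$, where $|\nabla f|$ now denotes the local slope. For instance, $Z$ may be uniform on a unit cube, with $C=\pi^{-2}$ in every dimension, and $x_I$ may be the nearest point of a grid. We claim that

$$
\frac1{1-\gamma}\le1+\left(\frac{\sqrt C}{\epsilon}\,e^{\delta/\epsilon}+\sinh\frac\delta\epsilon\right)^2 . \tag{4.4}
$$

Admissible points define a map $x_i\mapsto z_i$ with Lipschitz constant at most $1/\epsilon$. By a theorem of Lang and Schroeder [13], a Lipschitz map from a subset of Euclidean space into a complete CAT(0) space, such as $\mathbf H$, extends to the whole space with the same constant. For the extension, (2.3) gives

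$$
|\nabla\mu|\le\sigma/\epsilon,\qquad\sigma(Z)\le e^{\delta/\epsilon}\sigma_I,\qquad|\mu(Z)-\mu_I|\le\sigma_I\sinh(\delta/\epsilon).
$$

Hence

$$
(\operatorname{Var}_p\mu)^{1/2}\le(\operatorname{Var}\mu(Z))^{1/2}+\big(E|\mu(Z)-\mu_I|^2\big)^{1/2}\le\left(\frac{\sqrt C}{\epsilon}e^{\delta/\epsilon}+\sinh\frac\delta\epsilon\right)(E_p\sigma^2)^{1/2},
$$

and Theorem 1(a) proves (4.4).

For $\delta\le\epsilon\le1$ and fixed $C$, the bound has order $\epsilon^{-2}$. This order was obtained in [5, Proposition 1.8(i)] for Lipschitz costs with bounded Hessian and a marginal satisfying Talagrand's inequality. Here the matrix is finite and the cost need not be smooth.

Finally, for a unit vector $u$, the points $(u^Tx_i/(2\epsilon),\,1)$ are $\frac12D$-admissible. By Theorem 1(b) and (2.7), the supremum of $1/(1-\gamma)$ over the costs of this example is at least $1+\operatorname{Var}_p(u^Tx)/(4\epsilon^2)$. So the order $\epsilon^{-2}$ cannot be improved for this class.
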